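\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\la}{\lambda}
\newcommand{\gd}{\texttt{PGD}}
\newcommand{\att}{\texttt{ATT}}
\newcommand{\ssm}{\texttt{SSM}}

\title{All Local Minima of In-context Linear Estimation:\\ Data, Architecture, and Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Rawat and Oymak showed that one layer of linear attention and one layer of H3 have the same optimal risk for in-context linear regression, namely that of one step of preconditioned gradient descent (PGD). Their result concerns the global minimum, and the standard convergence guarantees for attention set two weight blocks exactly to zero. We analyze the landscape with these blocks left free. (1) For Gaussian data with arbitrary covariances, noise level and context length $n$, we give a necessary and sufficient description of all local minima. There are three kinds: optimal PGD, rank-one PGD, and predictors that are not PGD at all. (2) For noiseless isotropic data in dimension $d$, spurious minima appear at $n=4d^2+O(d)$. Below this threshold, gradient flow finds optimal PGD from almost every initialization. For every covariance, spurious minima exist once $n$ is large, and their excess risk is of order $n^{-1/2}$ instead of $n^{-1}$. We compute the constant. (3) With a fixed whitening query matrix, H3 has no spurious minimum at any context length, while attention keeps all of its own. Under correlated designs, including retrieval, we also prove that attention reaches optimal PGD from a generic initialization of sufficiently small scale.
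\end{abstract}

\section{Introduction}

A sequence model performs \emph{in-context learning} (ICL) when it solves a new task from examples placed in its prompt. Linear regression is the standard test case for the theory of ICL \cite{garg,oswald}. There, the best single layer of linear attention runs one step of \emph{preconditioned gradient descent} (PGD) on the examples \cite{ahn,mahankali,zfb}. Li, Rawat and Oymak \cite{lro} extended this to correlated designs and to the state-space model H3 \cite{h3}. They also found the optimal weights and risk for general feature and task covariances.

The training objective is not convex, so knowing its minimizer does not tell us what training finds. The convergence theorem of \cite{zfb} and the fixed-point analysis of \cite{zsls} work on an invariant subspace where two weight blocks vanish. Every model in that subspace is already a PGD predictor, and a random initialization misses the subspace with probability one. The experiments in \cite{lro} keep the best of twenty training runs, and use more runs for anisotropic tasks. This leaves three questions.
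\begin{enumerate}[label=(Q\arabic*),leftmargin=30pt]
\item Does every local minimum of linear attention implement PGD? Is every local minimum global?
\item How does the answer depend on the context length, and how costly is a bad minimum?
\item Does the equivalence of attention and H3 extend from optimal risks to landscapes? Can bad minima be avoided?
\end{enumerate}
We answer them as follows.
\begin{enumerate}[label=(A\arabic*),leftmargin=30pt]
\item Both answers are negative. Theorem~\ref{thm:main} extends Theorem~1 of \cite{lro}, under the same data model, from the global minimum to all local minima. It reduces the problem to $d$ explicit rational functions of one variable.
\item In the isotropic noiseless model, the landscape changes at $n=4d^2+O(d)$ (Theorem~\ref{thm:threshold}). For every covariance, long prompts create spurious minima. Such a minimum makes no better use of $n$ examples than optimal PGD makes of $\Theta(\sqrt n)$ examples (Theorem~\ref{thm:long}).
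\item The landscapes differ. If both models use the same fixed whitening query matrix, then H3 has no spurious minima, while those of attention remain (Theorem~\ref{thm:h3}). Attention avoids them when its initialization is generic and small enough, and this holds under correlated designs too (Theorem~\ref{thm:small}).
\end{enumerate}

\section{Problem Setup and Preliminaries}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\sym(B)=(B+B^\top)/2$. The standard basis vectors are $e_i$. Throughout, $d\ge2$ and $n\ge1$.

\noindent\textbf{Linear data distribution.} Labels are $y_i=x_i^\top\beta+\xi_i$ for $i\le n+1$. The query is $x=x_{n+1}$ and the target is $y=y_{n+1}$. The first $n$ examples form $X\in\R^{n\times d}$ and $\y\in\R^n$. The tokens are $z_i=(x_i,y_i)$ and $z=(x,0)$, and we put $S=\sum_{i\le n}z_iz_i^\top$. Except in Theorem~\ref{thm:small}, we use the independent model
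\begin{equation}\label{eq:data}
\beta\sim\mathcal N(0,\Sigma_\beta),\qquad x_i\sim\mathcal N(0,\Sigma_x),\qquad \xi_i\sim\mathcal N(0,\sigma^2),
\end{equation}
with $\Sigma_x,\Sigma_\beta\succ0$ and $\sigma\ge0$. Let $\la_1\ge\dots\ge\la_d$ be the eigenvalues of $\Sigma=\Sigma_x^{1/2}\Sigma_\beta\Sigma_x^{1/2}$, and set
\[
M=\tr\Sigma+\sigma^2,\qquad V=2\tr(\Sigma^2),\qquad D_i=(n+1)\la_i+M .
\]

\noindent\textbf{Model architectures.} We use the two masked models of \cite{lro}. Both have weights $W_q,W_k,W_v\in\R^{(d+1)\times(d+1)}$ and a head $v\in\R^{d+1}$. Linear attention predicts
\[
g_\att=z^\top W_qW_k^\top SW_vv=x^\top ASu,\qquad A=[I_d\ \,0]\,W_qW_k^\top,\quad u=W_vv .
\]
As in \cite{ahn,zfb}, we treat the products as the parameters and study
\[
\Lc(A,u)=\E\big[(y-x^\top ASu)^2\big],\qquad A=[P\ \,c]\in\R^{d\times(d+1)},\quad u=(b,u_0)\in\R^d\times\R .
\]
The invariant subspace mentioned above is $\{b=c=0\}$. The map $(W_q,W_k,W_v,v)\mapsto(A,u)$ is continuous and onto, so every factorization of a local minimum of $\Lc$ is a local minimum in the original weights. The converse holds wherever $W_k$ and $W_v$ are invertible, because the map is a submersion there.

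Let $q_j,k_j,u_j$ be the columns of $W_q,W_k,W_v$. With a filter $f\in\R^n$, the H3 model predicts
\[
g_\ssm=\sum_{j=1}^{d+1}v_j\,(q_j^\top z)\sum_{i=1}^n f_{n+1-i}\,(k_j^\top z_i)(u_j^\top z_i).
\]

\subsection{In-context Linear Estimation}

One step of PGD predicts $g_\gd=x^\top WX^\top\y$ and has risk $\Lc_\gd(W)$. Proposition~1 and Theorem~1 of \cite{lro} state that under \eqref{eq:data}, attention, H3 and PGD share the optimal risk
\begin{equation}\label{eq:opt}
\Lc_\star=M-n\sum_{i=1}^d\frac{\la_i^2}{D_i},\quad\text{attained at}\quad W_\star=\Sigma_x^{-1/2}\big((n+1)I+M\Sigma^{-1}\big)^{-1}\Sigma_x^{-1/2}.
\end{equation}

A local minimum is \emph{spurious} if it is not global. A \emph{strict saddle} is a critical point whose Hessian has a negative eigenvalue. A loss is \emph{benign} if every critical point is a global minimum or a strict saddle. A \emph{trap} is a nonempty open set on which the loss is bounded away from $\Lc_\star$, and which no continuous path of non-increasing loss can leave. The preimage of a trap in the original weights is again a trap. A Gaussian initialization lands in a trap with positive probability, and gradient flow then stays there.

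\section{Main Results}\label{sec:main}

\subsection{Local Minima of Linear Attention}

The landscape is described by the following scalars and functions of $\tau>0$:
\begin{gather}
m=M^2+V,\qquad \mu_k=\frac{nM+2\la_k}{n+2},\qquad K_k=(n+2)(m-\mu_k^2),\qquad \kappa_k=\frac{K_k\la_k^2}{D_k^2},\nonumber\\
\pi_k(\tau)=\tau^2-2\mu_k\tau+m,\qquad \psi_k(\tau)=\frac{K_k\tau}{\pi_k(\tau)},\nonumber\\
G_k(\tau)=\sum_{i\ne k}\frac{\la_i^2}{D_i+\tau}+\frac{\la_k^2}{D_k+\psi_k(\tau)},\label{eq:Gk}\\
\Theta_{jk}(\tau)=\frac{4(n+1)(\la_j-\la_k)^2\tau^2}{(D_k+\tau)\big(D_j\pi_j(\tau)+K_j\tau\big)}\left(\frac{\la_j+\la_k}{n+2}-\frac{\la_j^2}{D_j+\tau}-\frac{\la_k^2}{D_k+\psi_k(\tau)}\right).\nonumber
\end{gather}
Since $\mu_k\le M<\sqrt m$, both $K_k$ and $\pi_k$ are positive.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:data}. For $u\neq0$, the function $\Lc(\cdot,u)$ has a unique minimizer $A(u)$. Put $\bar b=\Sigma_x^{1/2}b$. Then $(A,u)$ is a local minimum of $\Lc$ if and only if $u\ne0$, $A=A(u)$, and one of the following holds.
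\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item $b=0$.
\item $u_0=0$, $\Sigma\bar b=\la_1\bar b$, and $G_1(\tau)\le\la_1^2/D_1$ for all large $\tau$.
\item $u_0\ne0$, $b\neq0$, and $\Sigma\bar b=\la_k\bar b$ for some $k$. In addition, $\tau=\|\bar b\|^2/u_0^2$ is a local maximizer of $G_k$, and
\begin{equation}\label{eq:stable}
G_j(\tau)<G_k(\tau)+\Theta_{jk}(\tau)\qquad\text{whenever }\la_j\ne\la_k .
\end{equation}
\end{enumerate}
In case (i), the model is PGD with $W_\star$ and has risk $\Lc_\star$. In case (ii), it is PGD with a rank-one preconditioner and has risk $M-n\la_1^2/D_1$. In case (iii), it differs from every PGD predictor and has risk $M-nG_k(\tau)$. Minima of types (ii) and (iii) are spurious.

The condition on $G_1$ in (ii) holds if $\sum_{i\ge2}\la_i^2<\kappa_1$, and fails if $\sum_{i\ge2}\la_i^2>\kappa_1$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Case (i) recovers \eqref{eq:opt}. In case (ii), a fully parameterized model is stuck at the rank-one risk of \cite[Lemma~3]{lro}. This happens when one eigenvalue dominates the spectrum. The main step of the proof is to show that $\bar b$ must be an eigenvector. It rests on an exact identity for the change in risk when the mass of $\bar b$ moves between two eigendirections.

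\subsection{The Role of Context Length}

Spurious minima do not need a dominant eigenvalue. They occur even for isotropic data.

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:data}. In (a) and (b), let $\Sigma_x=\Sigma_\beta=I_d$ and $\sigma=0$.
\begin{enumerate}[label=(\alph*),leftmargin=25pt]
\item If $n\ge4d^2+d$, then $\Lc$ has a spurious local minimum and a trap.
\item If $d\ge8$ and $n\le4d^2-8d$, then $\Lc$ is benign.
\item For general covariances and noise, let $\chi=\max\{\la_1,M/d\}/\la_d$. If $n+3d\le d^2/(200\chi^7)$, then $\Lc$ is benign.
\end{enumerate}
Whenever $\Lc$ is benign, gradient flow on $(A,u)$ converges to optimal PGD from Lebesgue-almost every initialization.
\end{theorem}

The convergence statement needs no smallness, balancedness or block structure. The next result shows that, for every covariance, it must fail at long context lengths.

\begin{theorem}\label{thm:long}
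Assume \eqref{eq:data}, and fix $d,\Sigma_x,\Sigma_\beta,\sigma$. For all large $n$, the loss $\Lc$ has a spurious local minimum, and a trap whose lowest risk is attained at such a minimum. All spurious minima are then of type (iii). Uniformly over them, as $n\to\infty$,
\[
\Lc-\sigma^2=(2+o(1))\sqrt{\frac{(d-1)V}{n}},\qquad\text{whereas}\qquad \Lc_\star-\sigma^2=(1+o(1))\frac{dM+\tr\Sigma}{n}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:length}. The slow rate has a simple informal explanation. At a spurious minimum, the value attached to an example is its label plus $\sqrt\tau$ times its $k$th whitened feature. For the other $d-1$ coordinates of the task, the added feature is noise, at a total cost of about $(d-1)\tau/n$. The model estimates the $k$th coordinate by using the label as a \emph{key}. There the label inside the value is the nuisance, at a cost of about $V/\tau$. The two costs balance at $\tau\asymp\sqrt n$.

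\subsection{Architecture and Initialization}

We say that the queries are \emph{whitened} if $W_q=\diag(\bar W_q,0)$ is fixed with $\bar W_q^\top\Sigma_x\bar W_q=I_d$, and the head is fixed to the all-ones vector. For $\Sigma_x=I_d$ one may take $\bar W_q=I_d$. This does not change the landscape of attention, since $(W_k,W_v)\mapsto(A,u)$ is then linear and onto. H3 with whitened queries still contains every attention predictor: take the all-ones filter and let all $u_j$ be equal.

\begin{theorem}\label{thm:h3}
Assume \eqref{eq:data}, and consider H3 with whitened queries. For every $n$, every local minimum of its risk over $(W_k,W_v,f)$ has risk $\Lc_\star$. If $f$ is fixed to the all-ones filter, then the risk is benign, and gradient flow on $(W_k,W_v)$ converges to optimal PGD from almost every initialization.
\end{theorem}

Giving each channel its own value vector therefore leaves the optimal risk unchanged and removes every spurious minimum.

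For attention, a small initialization is an alternative remedy. This result does not need Gaussian or independent data. We use the moment condition of \cite{lro} together with a nondegeneracy condition.

\begin{assumption}\label{as:corr}
All moments of the data are finite. Every monomial of odd degree in the entries of $x_1,\dots,x_{n+1},\beta$ has mean zero, and the noise is independent of these vectors. The risk $\Lc_\gd$ is strongly convex, and $C=\E[y\,x\,\y^\top X]$ has rank at least two.
\end{assumption}

The independent model satisfies this, with $C=n\Sigma_x\Sigma_\beta\Sigma_x$. So do the two correlated models of \cite{lro}: retrieval, where $x_i\mid x\sim\mathcal N(\alpha x,(1-\alpha^2)I)$ with $0\le\alpha<1$, and task-feature alignment, where $x_i\mid\beta\sim\mathcal N(\alpha\beta,I)$. In both, $C$ is a positive multiple of $I$ \cite[Appendices B.3 and B.4]{lro}. Strong convexity holds in all three models because $(x,X,\beta)$ has a density.

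\begin{theorem}\label{thm:small}
Under Assumption~\ref{as:corr}, fix any $A=[P\ \,c]$ and $u=(b,u_0)$ with $\langle C,P\rangle+u_0\|C\|\ne0$. There is $\epsilon_0>0$ such that, for all $0<\epsilon<\epsilon_0$, gradient flow on $\Lc$ started at $(\epsilon A,\epsilon u)$ converges to a global minimum, whose risk is $\min_W\Lc_\gd(W)$.
\end{theorem}

Only a hyperplane of directions is excluded. The scale $\epsilon_0$ depends on the direction and on the data distribution. Theorems~\ref{thm:h3} and~\ref{thm:small} are proved in Appendix~\ref{app:remedy}.

\section{Examples}

We evaluate the criteria at $d=20$ and $\sigma=0$, as in the experiments of \cite{lro}. The numbers below follow from the theorems. We ran no simulations.

\noindent$\bullet$ \textbf{Isotropic tasks.} By Theorem~\ref{thm:threshold}, the landscape is benign for $n\le1440$ and has spurious minima for $n\ge1620$.

\noindent$\bullet$ \textbf{Spiked tasks.} Let $\Sigma_x=I$ and $\Sigma_\beta=\gamma\mathbf 1\mathbf 1^\top+(1-\gamma)I$. Then $M=20$, $\la_1=1+19\gamma$ and $\sum_{i\ge2}\la_i^2=19(1-\gamma)^2$. For $\gamma\ge0.6$ we have $D_1\le(n+3)\la_1$ and $K_1\ge2(n+2)\la_1^2$, so $\kappa_1\ge2\la_1^2/(n+5)$. Hence rank-one PGD is a spurious minimum for all $n\le95$ when $\gamma=0.6$, and for all $n\le3400$ when $\gamma=0.9$. This is the family for which \cite[Section~4]{lro} used extra restarts. Our result offers a possible reason, although it does not determine what happened in those runs.

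\section{Related Work}

The closest work is \cite{lro}, from which we take the models, the data distributions and the parity argument that separates the PGD part of a predictor from the rest. It builds on the descriptions of the global minimum in \cite{ahn,mahankali}. The follow-up \cite{gla} treats gated linear attention and the landscape of weighted PGD over the preconditioner and sample weights.

On the training side, Zhang, Frei and Bartlett \cite{zfb} prove global convergence from a balanced initialization with $b=c=0$. Zhang, Singh, Latham and Saxe \cite{zsls} describe the fixed points of multi-head linear attention with the same blocks set to zero. Low-rank PGD predictors appear in their work as saddles, whereas type (ii) above is a true local minimum outside that subspace. Lu, Lu and Nowicki \cite{lln} derive the general flow equations and study invariants, optima and saddles in two instances. We know of no earlier classification of the local minima with $b$ and $c$ free, and no earlier result giving the threshold $4d^2$ or the rate $n^{-1/2}$. For other models, Kim and Suzuki \cite{ks} find a benign mean-field landscape when an MLP precedes attention, and Makkuva et al.\ \cite{makkuva} show how initialization selects between local and global minima on Markov data.

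Several of our tools are standard. Eliminating a block of linear parameters is variable projection \cite{gp}, and a similar step underlies the analysis of linear networks in \cite{bh}. The conservation of differences of squared norms is familiar from homogeneous networks \cite{dhl}. The proof of Theorem~\ref{thm:small} follows the idea, used for matrix factorization in \cite{lll}, that a small initialization leaves the origin along the leading unstable direction.

\section{Discussion}

The statement that linear attention learns optimal PGD holds at the global minimum, for small generic initializations, and for almost all initializations in a range of context lengths. It fails on an open set of initializations when the prompt is long or the spectrum is spiked. Attention and H3 have equal optimal risk, yet their landscapes differ.

\noindent\textbf{Future directions and limitations.} The classification concerns the population risk of one masked attention head on independent Gaussian data. For correlated designs we prove only Theorem~\ref{thm:small}. Spurious minima and traps carry over to the factorized weights, but our convergence results for attention are for gradient flow on $(A,u)$, and singular factorizations could add local minima. We give no convergence rates, and we do not estimate the probability of entering a trap. Whether H3 has spurious minima when its query matrix is also trained remains open.

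\appendix

\section{Classification of Local Minima}\label{app:main}

Under \eqref{eq:data}, replace $x_i$ by $\Sigma_x^{-1/2}x_i$ and $\beta$ by $\Sigma_x^{1/2}\beta$, and then rotate to an eigenbasis of $\Sigma$. This is an invertible linear change of the parameters, so it preserves critical points, local minima and strict saddles. When studying these, we therefore assume
\[
\Sigma_x=I,\qquad \Sigma_\beta=\Sigma=\diag(\la_i),\qquad \bar b=b,
\]
and write $D=\diag(D_i)$. Note that $D\succeq(n+2)\Sigma$.

\subsection{Supporting Results}

\begin{lemma}\label{lem:moment}
Let $q\in\R^d$ and let $T=\begin{bmatrix}B&w/2\\w^\top/2&c\end{bmatrix}$ be symmetric, with $c\in\R$. Then
\begin{gather*}
\E\big[(q^\top\beta-\langle T,S\rangle)^2\big]=q^\top\Sigma q+n\big[w^\top Dw-2q^\top\Sigma w+Q(B,c)\big],\\
Q(B,c)=n(\tr B+cM)^2+2\|B+c\Sigma\|^2+\rho c^2,\qquad \rho=(n+1)V+2M^2 .
\end{gather*}
In particular, $Q$ and $T\mapsto\E\langle T,S\rangle^2$ are positive definite quadratic forms.
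\end{lemma}

\begin{proof}
Write $z_i^\top Tz_i=y_iw^\top x_i+(x_i^\top Bx_i+cy_i^2)$. Negating $\beta$ and the noise preserves the distribution. It negates $q^\top\beta$ and the first term, and fixes the second term. So all cross terms between these two groups have mean zero.

Given $\beta$, the $z_i$ are independent centered Gaussians, with $\E[x_iy_i\mid\beta]=\beta$ and label variance $\sigma_\beta^2=\|\beta\|^2+\sigma^2$. The variable $\sigma_\beta^2$ has mean $M$ and variance $V$. By Isserlis' formula, the conditional means and variances are
\[
\begin{array}{lll}
y_iw^\top x_i:&\text{mean } w^\top\beta,&\text{variance } \sigma_\beta^2\|w\|^2+(w^\top\beta)^2,\\[2pt]
x_i^\top Bx_i+cy_i^2:&\text{mean } \tr B+c\sigma_\beta^2,&\text{variance } 2\|B\|^2+4c\beta^\top B\beta+2c^2\sigma_\beta^4 .
\end{array}
\]
Averaging over $\beta$ gives
\begin{align}
\E\big[\E[z_i^\top Tz_i\mid\beta]^2\big]&=w^\top\Sigma w+(\tr B+cM)^2+Vc^2,\nonumber\\
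\E\operatorname{Var}(z_i^\top Tz_i\mid\beta)&=M\|w\|^2+w^\top\Sigma w+2\|B+c\Sigma\|^2+(2M^2+V)c^2 .\label{eq:var}
\end{align}
Now $\E\langle T,S\rangle^2$ is $n^2$ times the first line plus $n$ times the second, and $\E[q^\top\beta\,\langle T,S\rangle]=nq^\top\Sigma w$.
\end{proof}

Let $a_i$ be the rows of $A$. The query is standard Gaussian and independent of $(\beta,S)$, so
\begin{equation}\label{eq:rows}
\Lc(A,u)=\sigma^2+\sum_{i=1}^d\E\big[(\beta_i-\langle\sym(a_iu^\top),S\rangle)^2\big].
\end{equation}
For $u\ne0$, the map $a\mapsto\sym(au^\top)$ is injective. Hence $\Lc(\cdot,u)$ is a strictly convex quadratic, and its minimizer $A(u)$ is smooth in $u$. Define the \emph{gain} $G$ by
\[
\Lc(A(u),u)=M-nG(u).
\]
It is smooth on $u\ne0$ and invariant under rescaling of $u$. A point $(A,u)$ with $u\ne0$ is critical for $\Lc$ exactly when $A=A(u)$ and $u$ is critical for $G$. It is a local minimum exactly when $A=A(u)$ and $u$ is a local maximum of $G$. If $G$ has a direction of positive curvature at a critical point $u$, then $(A(u),u)$ is a strict saddle.

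Points with $u=0$ are easy to exclude. Along the line $(A+tN[I\ \,0],\,te_{d+1})$, the coefficient of $t^2$ in $\Lc$ is $-2nN\tr\Sigma$ plus a term independent of $N$. It is negative for large $N$. So every critical point with $u=0$ is a strict saddle.

\begin{lemma}\label{lem:gain}
For $b\in\R^d$, let $\tau=\|b\|^2$, $\gamma_i=(n+2)(\mu_i-\tau)$, $\tilde b=(\gamma_ib_i)_{i\le d}$, and
\[
\eta=(n+2)\Big(m+\tau^2-2\sum_i\mu_ib_i^2\Big)>0,\qquad \Psi=\tau I+(n+1)bb^\top-\tilde b\tilde b^\top/\eta .
\]
Then
\[
G(b,1)=\tr\big(\Sigma^2(D+\Psi)^{-1}\big),\qquad G(b,0)=\frac{b^\top\Sigma^2b}{b^\top Db}\quad(b\neq0).
\]
Moreover, $\Psi\succ0$ when $b\ne0$, and $G(\sqrt\tau e_k,1)=G_k(\tau)$.
\end{lemma}

\begin{proof}
Since $\mu_i\le M$, we have $\eta\ge(n+2)((\tau-M)^2+V)>0$. Take $u=(b,1)$ and a row $(p,c)$. Its matrix $T$ has corner entry $c$, $w=p+cb$ and $B=\sym((w-cb)b^\top)$. Thus $w$ and $c$ are free variables. Expanding the definition of $Q$ gives
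\[
Q(B,c)=n(\tr B)^2+2\|B\|^2+2(n+2)c\sum_i\mu_iB_{ii}+(n+2)mc^2 .
\]
Using $2\|\sym(pb^\top)\|^2=\tau\|p\|^2+(p^\top b)^2$, this becomes
\[
Q=\tau\|w\|^2+(n+1)(w^\top b)^2+2c\,w^\top\tilde b+\eta c^2 .
\]
Its minimum over $c$ is $w^\top\Psi w$. If $b\ne0$ and this minimum is zero, then $c=0$ and $B=0$, so $w=0$. Hence $\Psi\succ0$. Minimizing over $w$ in row $i$ yields the gain $\la_i^2[(D+\Psi)^{-1}]_{ii}$, and we sum over $i$.

For $b=\sqrt\tau e_k$, the matrix $\Psi$ is diagonal. Its $k$th entry is $(n+2)\tau\,(1-(\mu_k-\tau)^2/\pi_k(\tau))=\psi_k(\tau)$, and its other entries equal $\tau$.

For $u=(b,0)$, a row $(p,c)$ gives $B=\sym(pb^\top)$, $w=cb$ and corner entry zero. The optimum has $p=0$, and row $i$ has gain $\la_i^2b_i^2/(b^\top Db)$.
\end{proof}

By these formulas, $G$ is unchanged when $b$ is multiplied by an orthogonal matrix that commutes with $\Sigma$. The next lemma is the key step.

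\begin{lemma}\label{lem:edge}
Write $s=(b_1^2,\dots,b_d^2)$ and $G(b,1)=\mathcal G(s)$. Then $\mathcal G$ is a rational function with no pole on $s\ge0$. For $\tau=\sum_is_i>0$, define
\begin{gather*}
\Phi(s)=\frac{\eta\det(D+\Psi)}{\det(D+\tau I)}>0,\qquad E(s)=\mathcal G(s)-\sum_i\frac{\la_i^2}{D_i+\tau},\\
h_i=\frac{\la_i}{n+2}-\frac{\la_i^2}{D_i+\tau}>0,\qquad a_{jk}=\frac{4(n+1)(n+2)(\la_j-\la_k)^2}{(D_j+\tau)(D_k+\tau)} .
\end{gather*}
\begin{enumerate}[label=(\alph*),leftmargin=25pt]
\item For $j\ne k$, there is $\ell=\ell(s,j,k)$ such that, whenever $s^\theta=s+\theta(e_j-e_k)\ge0$,
\begin{equation}\label{eq:edge}
\Phi(s^\theta)\big(\mathcal G(s^\theta)-\mathcal G(s)\big)=\ell\,\theta+a_{jk}\big(h_j+h_k-E(s)\big)\theta^2 .
\end{equation}
\item $E(s)\le\max\{h_i: s_i>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\Phi_\epsilon=\eta\det(D+\Psi+\epsilon\Sigma^2)/\det(D+\tau I+\epsilon\Sigma^2)$, and let a dot denote the derivative in $\epsilon$ at $0$. Jacobi's formula gives $E=\dot\Phi/\Phi$. Write $r_i=(D_i+\tau+\epsilon\la_i^2)^{-1}$ and $\langle\varphi\rangle=\sum_is_i\varphi_i$. The determinant formula for a rank-two update gives
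\[
\Phi_\epsilon=\big(1+(n+1)\langle r\rangle\big)\big(\eta-\langle\gamma^2r\rangle\big)+(n+1)\langle\gamma r\rangle^2,\qquad \eta=(n+2)(m-\tau^2)-2\langle\gamma\rangle .
\]
Together with $\Phi>0$, this proves the rationality claim.

Along $s^\theta$ the number $\tau$ is constant, so $\Phi_\epsilon$ is a quadratic polynomial in $\theta$. With $[\varphi]=\varphi_j-\varphi_k$, its $\theta^2$ coefficient is
\[
(n+1)\big([\gamma r]^2-[r][\gamma^2r]-2[r][\gamma]\big)=(n+1)\big(r_jr_k[\gamma]^2-2[r][\gamma]\big).
\]
We have $[\gamma]=2[\la]$ and $[r]=-r_jr_k[\la]\,(n+1+\epsilon(\la_j+\la_k))$. So the coefficient equals
\[
4(n+1)\,r_jr_k\,(\la_j-\la_k)^2\big(n+2+\epsilon(\la_j+\la_k)\big).
\]
At $\epsilon=0$, its value is $a_{jk}$ and its derivative is $a_{jk}(h_j+h_k)$. The left side of \eqref{eq:edge} equals $\dot\Phi(s^\theta)-E(s)\Phi(s^\theta)$ and vanishes at $\theta=0$. This proves (a).

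(b) Let $H=\diag(h_i)$ and
\[
Y=H^{-1/2}\Sigma\big[(D+\Psi)^{-1}-(D+\tau I)^{-1}\big]\Sigma H^{-1/2},\qquad\text{so that}\quad E=\tr(HY).
\]
From $D+\Psi\succeq(n+2)\Sigma$ we get $Y\preceq I$. By the Sherman--Morrison formula, $(D+\Psi)^{-1}$ differs from $(D+\tau I+(n+1)bb^\top)^{-1}\preceq(D+\tau I)^{-1}$ by a matrix of rank at most one. Hence $Y$ has at most one positive eigenvalue. Finally, $\Psi-\tau I$ vanishes outside the rows and columns in the support of $s$, and therefore so does $Y$. It follows that $Y\preceq ee^\top$ for a unit vector $e$ supported there. Thus $E\le e^\top He\le\max\{h_i:s_i>0\}$.
\end{proof}

\begin{lemma}\label{lem:eigen}
Suppose $b\ne0$ is not an eigenvector of $\Sigma$. Then there is a smooth curve through $b$, on the sphere of radius $\|b\|$, along which $G(\cdot,1)$ has either a nonzero first derivative or a positive second derivative at $b$.
\end{lemma}

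\begin{proof}
Choose $k$ to maximize $h_i$ over the support of $b$, and choose $j$ in the support with $\la_j\ne\la_k$. Since $s_j,s_k>0$, the segment $s^\theta$ lifts to a smooth curve of vectors $b$ for small $\theta$ of either sign. By Lemma~\ref{lem:edge}(b), the quadratic coefficient in \eqref{eq:edge} is at least $a_{jk}h_j>0$. If $\ell\neq0$, the first derivative is nonzero. If $\ell=0$, the second derivative is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to find the local maxima of $G$.

\noindent$\bullet$ \textbf{Case $b=0$.} Here $\Psi=0$ and $G=\sum_i\la_i^2/D_i$. By Lemma~\ref{lem:gain}, $G$ is strictly smaller when $b\ne0$. Indeed, $\Psi\succ0$ if $u_0\neq0$, and $G(b,0)\le\max_i\la_i^2/D_i$. So $b=0$ gives exactly the global minima. The optimal rows have $B=0$, $c=0$ and $w=(\la_i/D_i)e_i$, which is PGD with $W_\star$.

\noindent$\bullet$ \textbf{Case $b\ne0$, $u_0\ne0$.} Rescale so that $u_0=1$. By Lemma~\ref{lem:eigen}, a critical point at which $b$ is not an eigenvector is a strict saddle. So let $b$ be an eigenvector. By symmetry we may take $s=\tau e_k$. It is clearly necessary that $\tau$ be a local maximizer of $G_k$.

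Fix $j$ with $\la_j\ne\la_k$ and apply \eqref{eq:edge} for $\theta\in[0,\tau]$. The quadratic coefficient is positive by Lemma~\ref{lem:edge}(b). If $\ell\ge0$, then $\mathcal G(s^\theta)>\mathcal G(s)$ for all $\theta>0$. Hence $\ell<0$ is necessary. To compute $\ell$, set $\theta=\tau$ and use
\[
\Phi(\tau e_j)=\frac{(n+2)(D_j\pi_j(\tau)+K_j\tau)}{D_j+\tau},\qquad E(\tau e_k)=\frac{\la_k^2}{D_k+\psi_k(\tau)}-\frac{\la_k^2}{D_k+\tau}.
\]
This gives $\ell\tau=\Phi(\tau e_j)\,\big(G_j(\tau)-G_k(\tau)-\Theta_{jk}(\tau)\big)$. So $\ell<0$ is exactly \eqref{eq:stable}.

Conversely, assume (iii). The derivative of $\mathcal G$ in the direction $e_j-e_k$ vanishes identically when $\la_j=\la_k$. When $\la_j\ne\la_k$, it is negative at $\tau e_k$, and hence nearby. Take $s'\ge0$ close to $\tau e_k$, with total mass $\tau'$. Integrating along the segment from $\tau'e_k$ to $s'$ gives $\mathcal G(s')\le G_k(\tau')\le G_k(\tau)$. So we have a local maximum.

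The optimal rows have $w=\la_i(D+\Psi)^{-1}e_i\ne0$, so $Q=w^\top\Psi w>0$. A PGD predictor has $Q=0$ in every row, and by Lemma~\ref{lem:moment} a predictor determines its matrices $T$. So this model is not PGD.

\noindent$\bullet$ \textbf{Case $u_0=0$.} On this hyperplane, $G$ is a generalized Rayleigh quotient with eigenvalues $\la_i^2/D_i$, and $\la^2/((n+1)\la+M)$ is strictly increasing in $\la>0$. So at a critical point, $b$ is an eigenvector of $\Sigma$, and the point is a strict saddle unless the eigenvalue is $\la_1$.

In the remaining case we may take $b=e_1$. By symmetry and scaling, every nearby point is equivalent to $(e_1+b',u_0)$, where $b'$ and $u_0$ are small and $b'$ is orthogonal to the top eigenspace. The gain is even in $b'$. Its Hessian in $b'$ is negative definite at $(b',u_0)=(0,0)$, and hence nearby. Therefore $G(e_1+b',u_0)\le G(e_1,u_0)$. For $u_0\ne0$, \eqref{eq:Gk} gives
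\begin{equation}\label{eq:infty}
G(e_1,u_0)=G_1(u_0^{-2})=\frac{\la_1^2}{D_1}+\Big(\sum_{i\ge2}\la_i^2-\kappa_1\Big)u_0^2+O(u_0^4).
\end{equation}
This proves criterion (ii) and the last sentence of the theorem. By the proof of Lemma~\ref{lem:gain}, the predictor is PGD with $W=(\la_1/D_1)e_1e_1^\top$ in the whitened coordinates. \qed

\section{Analysis of Context Length}\label{app:length}

\subsection{Supporting Results}

Put $\zeta_k=K_k/D_k-2\mu_k$. The last term of \eqref{eq:Gk} equals $\la_k^2/D_k-\kappa_k\tau/(\tau^2+\zeta_k\tau+m)$, so
\begin{equation}\label{eq:deriv}
G_k'(\tau)=\frac{\kappa_k(\tau^2-m)}{(\tau^2+\zeta_k\tau+m)^2}-\sum_{i\ne k}\frac{\la_i^2}{(D_i+\tau)^2}.
\end{equation}
Let $\Rc_k(\tau)$ be the first term divided by the sum. Then $G_k'$ has the sign of $\Rc_k-1$.

\begin{lemma}\label{lem:criteria}
(a) If $\sup_{k,\tau}\Rc_k(\tau)<1$, then $\Lc$ is benign.

(b) If there is $\tau_0>0$ with $G_k'(\tau_0)>0$ for all $k$, then $\Lc$ has a trap whose lowest risk is attained at a spurious local minimum.
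\end{lemma}

\begin{proof}
(a) By Appendix~\ref{app:main}, only two kinds of non-global critical points can fail to be strict saddles. The first has $u_0\ne0$ and $b$ an eigenvector. It requires $G_k'(\tau)=0$, which is excluded. The second has $u_0=0$ and $b$ a top eigenvector. Since $\kappa_1/\sum_{i\ge2}\la_i^2=\lim_{\tau\to\infty}\Rc_1(\tau)<1$, it is a strict saddle by \eqref{eq:infty}.

(b) By Lemma~\ref{lem:eigen}, the maximum $G_\partial$ of $G(b,1)$ over $\|b\|^2=\tau_0$ equals $G_k(\tau_0)$ for some $k$. The cone $\{u\ne0:\|b\|^2\ge\tau_0u_0^2\}$ is compact up to scaling, so $G$ attains a maximum on it. This maximum exceeds $G_\partial$ because $G_k'(\tau_0)>0$. It is therefore attained in the interior, and gives a local minimum of $\Lc$ with $b\ne0$. That minimum is spurious, and it has the lowest risk in the open set
\[
\mathcal U=\{(A,u):\ \|b\|^2>\tau_0u_0^2,\ \ \Lc(A,u)<M-nG_\partial\}.
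\]
On the set $\|b\|^2=\tau_0u_0^2$ we have $\Lc\ge M-nG_\partial$. This includes $u=0$, where $\Lc=M$. So no continuous path of non-increasing loss leaves $\mathcal U$.
\end{proof}

We use three published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=30pt]
\item A bounded gradient-flow trajectory of a real-analytic function converges to a critical point \cite{loj}.
\item A local minimizer of a real-analytic function is a Lyapunov-stable equilibrium of its gradient flow \cite{ak}.
\item Let a $C^1$ self-map of a Euclidean space have an invertible Jacobian everywhere. Then the points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus above one form a null set \cite{lee}.
\end{enumerate}

\begin{lemma}\label{lem:flow}
If a polynomial loss is benign and its forward gradient-flow trajectories are bounded, then almost every trajectory converges to a global minimum. Under \eqref{eq:data}, the forward trajectories of $\Lc$ are bounded.
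\end{lemma}

\begin{proof}
Every trajectory converges by (F1). The time-one map of the flow has an invertible Jacobian. At a critical point, this Jacobian is the exponential of minus the Hessian. So (F3) shows that almost no trajectory converges to a strict saddle.

For the second claim, work in the original coordinates. The identity $\Lc(tA,u/t)=\Lc(A,u)$ implies that the flow conserves $\|A\|^2-\|u\|^2$. By Lemma~\ref{lem:moment} and compactness, $\E g_\att^2\ge c_0\|A\|^2\|u\|^2$ for some $c_0>0$. Also, $\E g_\att^2\le2\Lc+2M$ is bounded along the flow. Hence both $\|A\|$ and $\|u\|$ are bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

The convergence claim is Lemma~\ref{lem:flow}. Since $M-\mu_k=2(M-\la_k)/(n+2)$, we have
\begin{equation}\label{eq:K}
K_k=(n+2)V+2(M-\la_k)(M+\mu_k).
\end{equation}
In the isotropic noiseless case, drop the index $k$, so that $D=n+d+1$ is a scalar. Then
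\[
m=d(d+2),\qquad K=2d(D+d-1)-\frac{4(d-1)^2}{n+2},\qquad \zeta=\frac{2(d-1)(d+2)}{D}.
\]
With $\tau=t\sqrt m$ and $\delta=\sqrt m/D$, we obtain
\begin{equation}\label{eq:iso}
\Rc=\frac{K}{(d-1)m}\cdot\frac{(t^2-1)(1+\delta t)^2}{\big(t^2+2(1-1/d)\delta t+1\big)^2}.
\end{equation}

\noindent$\bullet$ \textbf{Part (a).} Here $\delta\le1/7$. At $t=\sqrt3$, the second factor of \eqref{eq:iso} is at least
\[
\frac18\left(\frac{1+\sqrt3\,\delta}{1+\sqrt3\,\delta/2}\right)^2\ge\frac{1+\delta}8 .
\]
Also $K\ge2d(n+2d)-1$. This gives $K\ge8d^3+6d^2-1$ and $K\ge2dD$, so $K\delta\ge2d^2$. Hence
\[
K(1+\delta)\ge8d^3+8d^2-1>8(d-1)m .
\]
Thus $\Rc(\sqrt{3m})>1$, and Lemma~\ref{lem:criteria}(b) applies.

\noindent$\bullet$ \textbf{Part (b).} For $t\le1$ we have $\Rc\le0$. For $t\ge1$, the square root of the second factor of \eqref{eq:iso} is at most
\[
\frac{\sqrt{t^2-1}}{t^2+1}+\delta\,\frac{t\sqrt{t^2-1}}{t^2+1}\le\frac1{\sqrt8}+\delta .
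\]
Let $a=3(d+1)\ge\sqrt{8m}$. Then $\sup\Rc\le\varphi(D)/(4(d-1)(d+2))$, where
\[
\varphi(D)=(D+d-1)\Big(1+\frac aD\Big)^2=D+d-1+2a+\frac{a^2+2a(d-1)}{D}+\frac{(d-1)a^2}{D^2}.
\]
This function is convex, and $d+2\le D\le4d^2-7d+1$. At the left endpoint, $\varphi<16(2d+1)$. At the right endpoint, $D\ge3d^2$ and $a\le27d/8$, so the last two terms sum to less than $7$ and $\varphi<4d^2+13$. For $d\ge8$, both bounds are below $4(d-1)(d+2)$. Lemma~\ref{lem:criteria}(a) applies.

\noindent$\bullet$ \textbf{Part (c).} By \eqref{eq:K}, the bound $d\la_d\ge M/\chi$ and the bound $m\le3M^2$,
\[
\frac{K_k}{D_k}\ge\min\Big\{\frac V{\la_k},\,2(M-\la_k)\Big\}\ge\frac M{\chi^2}\ge\frac{4\sqrt m}{7\chi^2}.
\]
Since $\mu_k\le\sqrt m$, it follows that
\[
\tau^2+\zeta_k\tau+m\ge(\tau-\sqrt m)^2+\frac{4\sqrt m\,\tau}{7\chi^2}\ge\frac{(\tau+\sqrt m)^2}{7\chi^2}.
\]
So the first term of \eqref{eq:deriv} is at most $49\chi^4\kappa_k/(\tau+M)^2$. The sum in \eqref{eq:deriv} is at least
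\[
\frac{(d-1)\la_d^2}{(D_d+\tau)^2}\ge\frac{(d-1)\la_d^2M^2}{D_d^2(\tau+M)^2}.
\]
Finally, $\kappa_k\le\chi^2K_k\la_d^2/D_d^2$, $K_k\le(n+2)V+4M^2$ and $V\le2\la_1M\le2\chi M^2/d$. Therefore
\[
\Rc_k\le\frac{49\chi^6}{d-1}\Big(4+\frac{2(n+2)\chi}{d}\Big)\le\frac{196\chi^7(n+3d)}{d^2}\le0.98,
\]
and Lemma~\ref{lem:criteria}(a) applies. \qed

\subsection{Proof of Theorem~\ref{thm:long}}

As $n\to\infty$, we have $K_k/n\to V$, $n\kappa_k\to V$ and $\zeta_k\to\zeta_k^\infty=V/\la_k-2M$. Also $\tau^2+\zeta_k\tau+m\ge(\tau-M)^2+V$ for $\tau\ge0$. So by \eqref{eq:deriv},
\[
nG_k'(\tau)\longrightarrow\frac{V(\tau^2-m)}{(\tau^2+\zeta_k^\infty\tau+m)^2}
\]
in $C^1$ on bounded subintervals of $[0,\infty)$. The limit is positive at $\tau_0=2\sqrt m$, so Lemma~\ref{lem:criteria}(b) gives the spurious minimum and the trap. Since $\kappa_1\to0$, there is no minimum of type (ii) for large $n$.

Now take any sequence of minima of type (iii), with parameters $\tau=\tau_n$. By passing to subsequences, we may assume that $k$ is constant. The limit above vanishes only at $\sqrt m$, and its derivative is positive there. So local maximizers of $G_k$ have no finite accumulation point, and $\tau\to\infty$. Multiplying $G_k'(\tau)=0$ by $n\tau^2$ gives
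\[
\sum_{i\ne k}\frac{n\la_i^2\tau^2}{(D_i+\tau)^2}\longrightarrow V .
\]
This forces $\tau=o(n)$, and then $(d-1)\tau^2/n\to V$. Consequently $\psi_k(\tau)\sim nV/\tau\sim(d-1)\tau$. Put $t_k=\psi_k(\tau)$, and $t_i=\tau$ for $i\neq k$. Then
\[
M-nG_k(\tau)-\sigma^2=\sum_i\frac{\la_i(\la_i+M+t_i)}{D_i+t_i}\sim\frac1n\sum_it_i\sim2\sqrt{\frac{(d-1)V}{n}} .
\]
The sequence was arbitrary, so the estimate is uniform. The same identity with all $t_i=0$ gives the expansion of $\Lc_\star$. \qed

\section{Analysis of Architecture and Initialization}\label{app:remedy}

\subsection{Proof of Theorem~\ref{thm:h3}}

In the coordinates of Appendix~\ref{app:main}, the columns of $\bar W_q$ become an orthonormal basis $\bar q_1,\dots,\bar q_d$. Channel $d+1$ is inactive, and the risk is
\begin{equation}\label{eq:h3}
\sigma^2+\sum_{j=1}^d\E\Big[\Big(\bar q_j^\top\beta-\sum_{i=1}^nf_{n+1-i}\,z_i^\top T_jz_i\Big)^2\Big],\qquad T_j=\sym(k_ju_j^\top).
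\end{equation}
For the all-ones filter, the channels have disjoint parameters. By Lemma~\ref{lem:moment}, it then suffices to study one channel.

\begin{lemma}\label{lem:channel}
Fix $q\ne0$. For $k=(p,k_0)$ and $u=(b,u_0)$, put $B=\sym(pb^\top)$, $w=u_0p+k_0b$ and $c=k_0u_0$. Suppose $(k,u)$ is a critical point of
\[
w^\top Dw-2q^\top\Sigma w+Q(B,c)
\]
with positive semidefinite Hessian. Then $B=0$, $c=0$ and $w=D^{-1}\Sigma q$, so it is a global minimum.
\end{lemma}

\begin{proof}
$\bullet$ \textbf{Case $c=0$.} By symmetry between $k$ and $u$, assume $k_0=0$. Rescaling $b$ fixes $w$ and rescales $Q(B,0)$ quadratically, so criticality gives $B=0$. Then $Q$ is at its minimum and has zero gradient. If $u_0\ne0$, the derivative in $p$ gives $Dw=\Sigma q$, as required.

If $u_0=0$, then $B=0$ forces $k=0$ or $u=0$. Say $k=0$. Along the line $(t(q,0),\,u+tNe_{d+1})$, the coefficient of $t^2$ is $Q(\sym(qb^\top),0)-2Nq^\top\Sigma q$. This is negative for large $N$, a contradiction.

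\noindent$\bullet$ \textbf{Case $c\ne0$.} We show that this is impossible. Write $k=k_0(a+h,1)$ and $u=u_0(a-h,1)$, and use $(k_0,c,a,h)$ as local coordinates. Then $w=2ca$ and $B=c(aa^\top-hh^\top)$. Put
\[
\Gamma=\Sigma+aa^\top,\qquad \alpha=n(\tr\Gamma+\sigma^2-\|h\|^2),\qquad R=\alpha I+2(\Gamma-hh^\top),\qquad \nu=\|h\|^2-\alpha/2 .
\]
In this notation,
\begin{equation}\label{eq:Qh3}
Q/c^2=\alpha^2/n+2\|\Gamma-hh^\top\|^2+\rho=\langle R,\Gamma-hh^\top\rangle+\alpha\sigma^2+\rho .
\end{equation}
The gradient in $h$ is $-4c^2Rh$. So $Rh=0$, that is, $\Gamma h=\nu h$. For a unit vector $e\perp h$, the coefficient of $t^2$ along $h+te$ is $4c^2(\nu-e^\top\Gamma e)$, which must be nonnegative. This excludes $h=0$, where $\nu<0$. Hence $h$ is a top eigenvector of $\Gamma$.

Let $\nu=\nu_1\ge\dots\ge\nu_d>0$ be the eigenvalues of $\Gamma$. Substituting $\|h\|^2=\nu_1+\alpha/2$ into the definition of $\alpha$ gives
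\[
\alpha=\frac{2n}{n+2}\Big(\sum_{i\ge2}\nu_i+\sigma^2\Big).
\]
By interlacing, $\nu_i\le\la_{i-1}$ for $i\ge2$, so $0<\alpha\le2M$. The matrix $R$ has the same eigenvectors as $\Gamma$, with eigenvalues $0$ and $\alpha+2\nu_i$ for $i\ge2$. Therefore $R\succeq0$ and
\[
a^\top Ra\le\langle R,\Gamma\rangle=\sum_{i\ge2}\nu_i(\alpha+2\nu_i)\le2M^2+V=\rho-nV .
\]
Now replace $(c,a)$ by $((1+t)c,\,a/(1+t))$, keeping $h$ and $k_0$ fixed. This leaves $w$ unchanged. By \eqref{eq:Qh3}, the derivative of the loss at $t=0$ is
\[
2Q-4c^2a^\top Ra\ge2c^2\big(\rho-\langle R,\Gamma\rangle\big)\ge2c^2nV>0 .
\]
This contradicts criticality.
\end{proof}

So for the all-ones filter, \eqref{eq:h3} is benign, and its global minima compute PGD with $W=\Sigma D^{-1}$, which is $W_\star$ in these coordinates. The boundedness argument of Lemma~\ref{lem:flow} applies to each pair $(k_j,u_j)$. That lemma then gives convergence from almost every initialization.

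Now let $f$ be trainable, and consider a local minimum. We first show that $f\ne0$ and that some $T_j$ is nonzero.

If $f=0$, then keys and values do not affect the loss. Perturb them so that $\sum_j\bar q_j^\top\Sigma w_j\ne0$, where $w_j$ is the vector $w$ of $T_j$. The derivative along the all-ones filter is then nonzero.

If all $T_j$ vanish, then $k_1=0$ or $u_1=0$. Say $k_1=0$. Without changing the loss, perturb $f$ and $u_1$ so that $\sum_if_i$ and the last entry of $u_1$ are nonzero. The derivative in $k_1$ along $(\bar q_1,0)$ is then nonzero.

In both cases there are non-critical points with the same loss arbitrarily close by, which is impossible at a local minimum.

Conditioning on $\beta$ shows that \eqref{eq:h3} depends on $f$ only through $\sum_if_i$ and the additive term $\|f\|^2\sum_j\E\operatorname{Var}(z_1^\top T_jz_1\mid\beta)$. The coefficient of $\|f\|^2$ is positive by \eqref{eq:var}. So criticality forces all entries of $f$ to equal one nonzero constant. Absorbing this constant into the keys gives a local minimum for the all-ones filter. It is global by Lemma~\ref{lem:channel}. \qed

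\subsection{Proof of Theorem~\ref{thm:small}}

Here we work in the original coordinates. As in \cite{lro}, split the prediction as
\[
g_\att=x^\top(u_0P+cb^\top)X^\top\y+\varepsilon,\qquad \varepsilon=x^\top\big(PX^\top Xb+u_0\|\y\|^2c\big).
\]
For fixed noise, the first term and $y$ are even polynomials in $(x,X,\beta)$, and $\varepsilon$ is odd. Hence
\[
\Lc=\Lc_\gd(u_0P+cb^\top)+\E\varepsilon^2 .
\]
So $\min\Lc=\min\Lc_\gd$, and $\Lc$ is invariant under $(b,c)\mapsto(-b,-c)$. In particular, the flow preserves $\mathcal V=\{b=c=0\}$. Write $\theta=(A,u)$, and let $\mathcal B$ be the set of points from which the flow converges to a global minimum.

\noindent$\bullet$ \textbf{Step 1: $\mathcal B$ is open.} A polynomial has finitely many critical values. So by (F1) and (F2), every global minimum has a neighborhood inside $\mathcal B$. The claim follows from continuous dependence on initial conditions.

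\noindent$\bullet$ \textbf{Step 2: $\mathcal B$ contains every $\theta\in\mathcal V$ with $\Lc(\theta)<\Lc(0)$.} On $\mathcal V$, the loss is $\Lc_\gd(u_0P)$. The product $u_0P$ stays bounded by strong convexity, and $\|P\|^2-u_0^2$ is conserved. So the trajectory is bounded and converges to a critical point. The limit has loss below $\Lc(0)$, so $u_0\ne0$ there. Its derivative in $P$ then gives $\nabla\Lc_\gd(u_0P)=0$.

\noindent$\bullet$ \textbf{Step 3: small initializations approach this part of $\mathcal V$.} We have $\Lc=\E y^2-2\langle C,u_0P+cb^\top\rangle+\E g_\att^2$. So the flow is
\[
\dot\theta=J\theta+\Xi(\theta),\qquad J(P,u_0,c,b)=2\big(u_0C,\ \langle C,P\rangle,\ Cb,\ C^\top c\big),\qquad \Xi=-\nabla\E g_\att^2 .
\]
The operator $J$ is symmetric and preserves $\mathcal V$ and $\mathcal V^\perp$. On $\mathcal V$, its largest eigenvalue is $\omega=2\|C\|$. This eigenvalue is simple, with unit eigenvector $\theta_*$ given by $(P,u_0)=(C/\|C\|,1)/\sqrt2$. On $\mathcal V^\perp$, its largest eigenvalue is $\omega'=2\|C\|_{\mathrm{op}}$. Since $C$ has rank at least two, $\omega'<\omega$.

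The field $\Xi$ is homogeneous and cubic, and $\langle\theta,\Xi(\theta)\rangle=-4\E g_\att^2\le0$. Let a superscript $\perp$ denote the component in $\mathcal V^\perp$. Since $\Xi^\perp$ vanishes on $\mathcal V$, there is a constant $c_1$ with
\[
\|\Xi(\theta)\|\le c_1\|\theta\|^3,\qquad \|\Xi(\theta)^\perp\|\le c_1\|\theta\|^2\|\theta^\perp\| .
\]
Start at $\epsilon\theta_0$, where we may assume $\|\theta_0\|=1$. By hypothesis, $a=\langle\theta_0,\theta_*\rangle\ne0$. The sign of $\langle\theta,\Xi\rangle$ gives $\|\theta(t)\|\le\epsilon e^{\omega t}$. Fix $r>0$, and for $\epsilon<r$ define $t_\epsilon$ by $\epsilon e^{\omega t_\epsilon}=r$. Duhamel's formula and Gr\"onwall's inequality give
\[
\big\|\theta(t_\epsilon)-\epsilon e^{t_\epsilon J}\theta_0\big\|\le\frac{c_1r^3}{2\omega},\qquad \|\theta(t_\epsilon)^\perp\|\le\epsilon\exp\Big(\omega't_\epsilon+\frac{c_1r^2}{2\omega}\Big).
\]
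As $\epsilon\to0$, we have $\epsilon e^{t_\epsilon J}\theta_0\to ra\theta_*$, and the second bound tends to zero. So every limit point $\bar\theta$ of the bounded family $\theta(t_\epsilon)$ lies in $\mathcal V$, within $c_1r^3/(2\omega)$ of $ra\theta_*$. Uniformly over these limit points,
\[
\Lc(\bar\theta)=\Lc(0)-\tfrac12\omega a^2r^2+O(r^4).
\]
Choose $r$ so small that this is below $\Lc(0)$. By Step 2, every limit point lies in $\mathcal B$. By Step 1, $\theta(t_\epsilon)\in\mathcal B$ for all small $\epsilon$. \qed

\end{document}
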